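# Two Commodity Network Design with Flow Costs: The Size of the Convex Hull

Claude

*Autonomous unpublished manuscript*

## Abstract

We study uncapacitated two commodity network design on undirected graphs when each commodity pays its own nonnegative flow cost, equal in the two directions of an arc. Fix any family of admissible arc costs that is closed under scaling and allows a positive fixed charge. We show that one number, the *spread* $\rho$ of the family, governs the size of an exact linear programming formulation. If $\rho\le1$, size $O(m)$ suffices. If $1<\rho<\infty$, the smallest formulation has worst case size $\Theta(n^{\sigma})$ for an integer $\sigma=\sigma(\rho)$ that we characterise, and the problem can be solved in $O(n^\sigma\log n)$ operations. The exponent equals 6 up to $\rho=3+2\sqrt2$, is at least 8 beyond this value, and grows like $\sqrt\rho$. If $\rho=\infty$, there is no formulation of polynomial size.

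**Key words and phrases:** network design, flow costs, extended formulation, shared path, distortion

## 1 Introduction

Let $G=(N,A)$ be a connected simple undirected graph with $n$ nodes and $m$ arcs. Commodity $k=1,2$ must send one unit from $O_k$ to $D_k\ne O_k$. Arc $e$ has a fixed charge $w_e\ge0$ and flow costs $c^1_e,c^2_e\ge0$. We write $x^k_e=x^k_{ij}+x^k_{ji}$ for $e=(i,j)$.

**Problem UTC(c)**

$$\text{Min}\ \sum_{e\in A}\left(w_ey_e+c^1_ex^1_e+c^2_ex^2_e\right)$$

subject to:

$$\sum_j(x^k_{ji}-x^k_{ij})=\begin{cases}-1&i=O_k\\ 1&i=D_k\\ 0&\text{otherwise}\end{cases}$$

$$y_e\ge x^k_e,\qquad x\ge0,\qquad y\in\{0,1\}.$$

It suffices to consider *solutions* that are pairs of simple paths $P_1,P_2$, with cost $w(P_1\cup P_2)+c^1(P_1)+c^2(P_2)$.

For zero flow costs, Sastry (1997) showed that one shared path suffices and derived a reformulation with $O(m)$ variables. He remarked that the argument depends on the absence of flow costs, and that other extreme points may have several shared paths, forward and reverse. We ask exactly which flow costs bring these points into play, and how large the formulation must then be.

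A *catalogue* $T$ is a set of *types* $(w,c^1,c^2)\ge0$. In a *$T$-instance*, the cost vector of every arc is a nonnegative multiple of a type. The *spread* $\rho$ of $T$ is the least constant in $[0,\infty]$ such that

$$c^1_s\,c^2_t\le\rho\,(w_s+c^2_s)(w_t+c^1_t)\qquad\text{for all } s,t\in T. \tag{1}$$

If no finite constant works, $\rho=\infty$. Zero flow costs, and flow costs that are proportional between the commodities, have $\rho\le1$.

A *formulation* is a linear system with an affine map to the variables $(x^1_e,x^2_e,y_e)$. It may depend on $G$, the terminals and $T$, but not on the costs. It is *exact* if its minimum equals the optimum of every $T$-instance on $G$. Its *size* is its number of inequalities.

Suppose some type has $w>0$; otherwise the problem is two shortest path problems. We prove the following about the smallest exact formulation, in the worst case over $n$ node networks. The constants depend on $T$.

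| Spread | Size |
|---|---|
| $\rho\le1$ | $O(m)$ |
| $1<\rho\le3+2\sqrt2$ | $\Theta(n^6)$ |
| $3+2\sqrt2<\rho<\infty$ | $\Theta(n^{\sigma})$, with $\max\{8,\frac12\sqrt\rho-1\}\le\sigma\le5\sqrt\rho+5$ |
| $\rho=\infty$ | not polynomial |

The model with flow costs is the one studied by Balakrishnan, Magnanti and Wong (1989). Sastry (2000) admits flow costs in his reformulation under an additional condition on the costs. The first row should be regarded as a version of his results, and our contribution is the other three. Feldman and Ruhl (2006) and Feldmann and Marx (2017) solve the directed problem with a fixed number of commodities and no flow costs. Büsing (2012) proves hardness for related problems with two paths and unrestricted cost vectors. Chen et al. (2026) bound the treewidth of graphs covered by few quasi-shortest paths, which is close in spirit to our Lemma 2. The constant $3+2\sqrt2$ comes from Kenyon, Rabani and Sinclair (2009), who studied low distortion maps between point sets on a line.

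Section 2 characterises optimal solutions and gives the algorithm. Section 3 gives the reformulations, Section 4 evaluates $\sigma$, and Section 5 proves the matching lower bounds.

## 2 A Polynomial Algorithm

The *shared paths* of a solution are the components of $P_1\cap P_2$. A component may be a single node. Number them $U_1,\dots,U_r$ along $P_1$, and let $P_2$ visit them in the order $\pi(1),\dots,\pi(r)$. The remaining parts of the two paths are called *stretches*.

For $r\ge2$, a *drawing* of $\pi$ consists of numbers $p_1<\dots<p_r$ and $q_{\pi(1)}<\dots<q_{\pi(r)}$. The *distortion* $\operatorname{dist}(\pi)$ is the infimum of $\alpha\beta$ over drawings with

$$|p_i-p_j|\le\alpha|q_i-q_j|,\qquad |q_i-q_j|\le\beta|p_i-p_j|\qquad\text{for all }i,j. \tag{2}$$

Clearly $\operatorname{dist}(\pi)\ge1$. Rescaling $q$ changes $\alpha$ and $\beta$ but keeps their product. By the triangle inequality, it is enough to check the first condition on pairs consecutive in $q$ and the second on pairs consecutive in $p$.

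**Lemma 1** *If $\rho<\infty$, every $T$-instance has an optimal solution with either $r\le1$ or $\operatorname{dist}(\pi)<\rho$. In particular, one shared path suffices if $\rho\le1$.*

**Proof**
Add $\epsilon>0$ to every fixed charge, with $\epsilon$ so small that optimal solutions of the new instance are optimal for the old one. In the new instance put
$$\alpha=\max_e \frac{c^1_e}{w_e+c^2_e},\qquad \beta=\max_e \frac{c^2_e}{w_e+c^1_e}.$$
By (1), either $\alpha\beta=0$ or $\alpha\beta<\rho$.

Take an optimal solution with $r\ge2$. Let $p_i$ be the total of $w+c^1$ over the stretches of $P_1$ between $U_1$ and $U_i$. Let $q_i$ be the total of $w+c^2$ over the stretches of $P_2$ between $U_{\pi(1)}$ and $U_i$. This is a drawing, since all fixed charges are positive.

Suppose a stretch $S$ of $P_2$ joins $U_i$ and $U_j$. Replace the part of $P_1$ between the ends of $S$ by $S$. This saves at least $|p_i-p_j|$. It adds only $c^1(S)$, because the fixed charges of $S$ are already paid. Hence
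$$|p_i-p_j|\le c^1(S)\le\alpha|q_i-q_j|.$$
Exchanging the commodities gives the other half of (2). Thus $1\le\operatorname{dist}(\pi)\le\alpha\beta<\rho$. □

Let $H_\pi$ be the multigraph on $\{0,1,\dots,r\}$ formed by the cycle $0,1,\dots,r$ of *1-edges* and the cycle $0,\pi(1),\dots,\pi(r)$ of *2-edges*. Let $\delta(X)$ be the set of edges leaving $X$.

A *merge tree* splits $\{1,\dots,r\}$ into two nonempty parts and continues recursively down to singletons. The *width* of the split $X=X'\cup X''$ is

$$|\delta(X')\cup\delta(X'')|=\tfrac12\left(|\delta(X')|+|\delta(X'')|+|\delta(X)|\right).$$

Let $\omega(\pi)$ be the minimum, over merge trees, of the largest width of a split. Each of the three cuts has at least four edges, so $\omega(\pi)\ge6$. For $1<\rho<\infty$ define

$$\sigma(\rho)=\max\{\omega(\pi):\operatorname{dist}(\pi)<\rho\}.$$

The maximum is over permutations of all lengths. The next lemma shows that it is finite.

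**Lemma 2** $\sigma(\rho)\le5\sqrt\rho+5$.

**Proof**
Take a drawing with $\alpha=\beta=D\le\sqrt\rho$, and regard $(p_i,q_i)$ as points of the plane. Let $X$ have at least two points and bounding box $I\times J$, say with $|I|\ge|J|$.

Consider all 2-edges whose two ends have their $q$-coordinate in $J$. Their vertical extents sum to $|J|$, so their horizontal extents sum to at most $D|I|$. Hence some vertical line through the interior of $I$ avoids all points and crosses at most $D$ of these edges. Split $X$ along this line. At most one 1-edge joins the two parts, so at most $D+1$ edges do. If $|J|>|I|$, use a horizontal line in the same way.

Now let $X$ be any set in the resulting tree, with box $I\times J$. At most two 2-edges go from $X$ to vertex 0 or to a point with $q$-coordinate outside $J$. For every other 2-edge leaving $X$, the outer end has its $q$-coordinate in $J$, so it was separated from $X$ by a vertical line.

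The vertical lines that had $X$ on their left move leftwards as the recursion proceeds. So all such edges going to the right cross the last of these lines, and they were counted when that line was chosen. There are at most $D$ of them, and at most $D$ going to the left.

The same count applies to 1-edges. Thus $|\delta(X)|\le4D+4$, and every split has width at most $5D+5$. □

Fix $\rho$ with $1<\rho<\infty$, and write $\sigma=\sigma(\rho)$. We assemble solutions from single arcs, in the manner of the send-and-split method of Erickson, Monma and Veinott (1987).

Let $\chi_j$ be the unit vector of node $j$. A *state* is a nonzero pair $b=(b^1,b^2)$ of integer vectors on $N$, each summing to zero, with $\|b\|=\|b^1\|_1+\|b^2\|_1\le\sigma$. The target state is
$$b^*=(\chi_{D_1}-\chi_{O_1},\ \chi_{D_2}-\chi_{O_2}).$$

A *piece* is an arc $e=(i,j)$ together with a nonzero usage vector $s\in\{0,\pm1\}^2$. Its state is $(s_1(\chi_j-\chi_i),\,s_2(\chi_j-\chi_i))$ and its cost is $w_e+|s_1|c^1_e+|s_2|c^2_e$.

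A *merge* is a pair of states $b',b''$ with $b'+b''\ne0$ and

$$\|b'\|+\|b''\|+\|b'+b''\|\le2\sigma .$$

It consumes $b'$ and $b''$ and produces $b'+b''$.

There are at most $(12n+1)^\sigma$ merges. Indeed, in each coordinate the three entries of $b',b'',-b'-b''$ sum to zero, so they form a sum of permutations of $(1,-1,0)$. At most $\sigma$ such terms occur in all. Each is specified by a commodity, a node and one of six permutations.

Let $\kappa(b)$ be the least cost of a multiset of pieces whose states sum to $b$. This function is finite and subadditive. Also $\kappa(b^*)=OPT$, since any multiset summing to $b^*$ contains a path for each commodity.

**Lemma 3** *In every $T$-instance, $b^*$ can be produced by merges from pieces of total cost $OPT$.*

**Proof**
Take the solution of Lemma 1, and regard each of its arcs as a piece. A nonempty set of these pieces has a nonzero sum, because the paths are simple.

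Suppose $r\ge2$. Let block $F_i$ consist of $U_i$, the stretch of each path that precedes $U_i$, and the final stretch of any path on which $U_i$ is last. The blocks partition the arcs, and each block meets each $P_k$ in a subpath. Build $F_i$ one arc at a time, starting with $U_i$ and extending outwards. Every state involved has norm at most 4, so every step is a merge, as $\sigma\ge6$. If $r\le1$, the whole solution can be built in this way.

Each edge of $H_\pi$ corresponds to a terminal or to the junction of two consecutive subpaths. When we add the states of the blocks $F_i$, $i\in X$, the junctions inside $X$ cancel. The sum therefore has norm at most $|\delta(X)|$. So a merge tree of width $\omega(\pi)\le\sigma$ combines the blocks by merges, where steps with an empty part are omitted. □

**Algorithm merge.**

> **begin**
>  $g(b)\leftarrow$ least cost of a piece with state $b$, or $\infty$ if there is none; $S\leftarrow\emptyset$
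>  **while** some state outside $S$ has a finite label **do**
>   add to $S$ a state $b\notin S$ of least label
>   **for** each merge $b,b'$ with $b'\in S$ **do** $g(b+b')\leftarrow\min\{g(b+b'),\,g(b)+g(b')\}$
>  **return** $g(b^*)$
> **end**

**Theorem 1** *For a fixed catalogue with $1<\rho<\infty$, algorithm merge solves every $T$-instance in $O(n^\sigma\log n)$ operations.*

**Proof**
This is the generalisation of Dijkstra's algorithm due to Knuth (1977). Since costs are nonnegative, it finds the cheapest way to produce each state. Hence $g(b^*)\ge\kappa(b^*)=OPT$, and Lemma 3 gives equality. Each merge is examined at most twice, and the labels are kept in a heap. □

## 3 The Convex Hull

**Example 1**

Let $T=\{(1,1,c),(1,c,1)\}$ with $c\ge1$. Each commodity has arcs that suit it and arcs on which its flow cost is $c$ times larger. Here $\rho=c^2/4$. By the results of this and the next two sections, size $O(m)$ suffices for $c\le2$. The worst case size is $\Theta(n^6)$ for $2<c\le2+2\sqrt2$, and $\Omega(n^8)$ for larger $c$. □

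We turn the algorithm into a linear program by the method of Martin, Rardin and Campbell (1990). There is one variable $z_a$ for each piece and one variable $z_\mu$ for each merge. Let $\nu(\mu,b)\in\{0,1,2\}$ be the number of copies of $b$ that $\mu$ consumes.

**Reformulation $R(\sigma)$**

$$\text{Min}\ \sum_a \operatorname{cost}(a)\,z_a$$

subject to $z\ge0$ and, for every state $b$:

$$\sum_{a\text{ with state }b}z_a+\sum_{\mu\text{ producing }b}z_\mu-\sum_\mu\nu(\mu,b)z_\mu=\begin{cases}1&b=b^*\\0&\text{otherwise.}\end{cases}$$

We recover $y_e$ as the sum of $z_a$ over the pieces on $e$, and $x^k_e$ as the sum over those with $s_k\neq0$.

**Theorem 2** *If $\rho\le1$, there is an exact formulation of size $O(m)$. If $1<\rho<\infty$, then $R(\sigma)$ is exact and has size $O(n^\sigma)$.*

**Proof**
Let $1<\rho<\infty$. Lemma 3 gives an integer point of $R(\sigma)$ with cost $OPT$. Conversely, multiply the equation of state $b$ by $\kappa(b)$ and add over all states. A merge receives the coefficient $\kappa(b'+b'')-\kappa(b')-\kappa(b'')\le0$. A piece receives a coefficient no larger than its cost. Hence every feasible point costs at least $\kappa(b^*)=OPT$.

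For $\rho\le1$ we use the reformulation of Sastry (1997), with one more variable $\lambda\geq 0$ to represent disjoint paths. Take nonnegative node vectors $u^f,v^f,u^b,v^b$ with $\lambda+\sum_j(u^f_j+u^b_j)=1$. They mark the start and the end of a forward or a reverse shared path. Introduce six nonnegative flows:

- two shared flows, from supplies $u^f$ to demands $v^f$ and from $u^b$ to $v^b$;
- a flow from $O_1$ to demands $u^f+u^b+\lambda\chi_{D_1}$, and one from $O_2$ to $u^f+v^b+\lambda\chi_{D_2}$;
- a flow from supplies $v^f+v^b$ to $D_1$, and one from $v^f+u^b$ to $D_2$.

Charge $w+c^1+c^2$ on the shared flows and $w+c^k$ on the other flows of commodity $k$. A solution with $r\le1$ gives a feasible point of the same cost, so the minimum is at most $OPT$ by Lemma 1.

Conversely, decompose the shared flows into paths, allowing paths of length zero. Each of the other four flows has a single source or a single sink, so its paths can be matched to the ends of these. Hence every feasible point costs at least a convex combination of the costs of solutions. □

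**Remark 1** Let $C$ be the cone of nonnegative cost vectors with $c^1_e\le\alpha(w_e+c^2_e)$ and $c^2_e\le\beta(w_e+c^1_e)$ on every arc, where $\alpha\beta>1$. Let $C^*$ be its dual cone, which has $5m$ generators. By Theorem 2, the projection of $R(\sigma(\alpha\beta))$ plus $C^*$ equals the convex hull of the solutions plus $C^*$. In this sense the reformulation describes the part of the convex hull that costs in $C$ can reach.

## 4 The Exponent

The next lemma is due to Kenyon, Rabani and Sinclair (2009). We include the short proof.

**Lemma 4** *The permutations $2413$ and $3142$ have distortion $3+2\sqrt2$.*

**Proof**
Each is the reverse of the other, so consider $2413$ with $\alpha=\beta=D$. Let $a_1,a_2,a_3$ be the successive gaps of $p$, and $b_1,b_2,b_3$ those of $q$. Condition (2) reads

$$a_2+a_3\le Db_1,\qquad a_1+a_2+a_3\le Db_2,\qquad a_1+a_2\le Db_3,$$
$$b_1+b_2\le Da_1,\qquad b_1+b_2+b_3\le Da_2,\qquad b_2+b_3\le Da_3.$$

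Put $a=a_1+\sqrt2a_2+a_3$, and define $b$ likewise. Adding each row with weights $1,\sqrt2,1$ gives $(1+\sqrt2)a\le Db$ and $(1+\sqrt2)b\le Da$. So $D\ge1+\sqrt2$. Equality holds when both gap vectors are $(1,\sqrt2,1)$. □

**Theorem 3** *We have $\sigma(\rho)=6$ for $1<\rho\le3+2\sqrt2$, and $\sigma(\rho)\ge8$ for larger finite $\rho$. For all $1<\rho<\infty$,*
$$\tfrac12\sqrt\rho-1\le\sigma(\rho)\le5\sqrt\rho+5.$$

**Proof**
Deleting points does not increase distortion. So if $\operatorname{dist}(\pi)<3+2\sqrt2$, then $\pi$ contains neither $2413$ nor $3142$ as a pattern. Such a permutation is *separable*: it has a merge tree in which every set is consecutive in both orders (Bose, Buss and Lubiw (1998)). All its cuts have four edges, so $\omega(\pi)=6$.

For $\pi=2413$ the graph $H_\pi$ is $K_5$. Every merge tree has a part with two elements. The split that creates this part divides the five vertices into classes of sizes $2,2,1$, so its width is 8.

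The upper bound is Lemma 2. For the lower bound, let $g\ge2$ and take the $g^2$ points
$$(p,q)=(2gi+j,\ 2gj+i),\qquad 0\le i,j<g.$$
For two points with the same $i$ we have $|\Delta q|=2g|\Delta p|$. For any other two, $|\Delta p|\ge g+1$ and $|\Delta q|\le(2g+1)(g-1)<2g(g+1)$. By symmetry, the resulting permutation $\pi_g$ has distortion at most $4g^2$. Its graph $H_{\pi_g}$ contains the $g\times g$ grid.

Every merge tree has a part $X$ with $g^2/3\le|X|\le2g^2/3$. Call a row or column of the grid *mixed* if it meets both $X$ and its complement. Each mixed line contains an edge of $\delta(X)$.

If all rows or all columns are mixed, then $|\delta(X)|\ge g$. Otherwise all unmixed rows and columns lie on one side, and the other side is confined to the intersections of mixed rows with mixed columns. There are then at least $2\sqrt{g^2/3}>g$ mixed lines. Hence $\omega(\pi_g)\ge g$. Take the largest integer $g<\sqrt\rho/2$; if it is less than 2, the bound is trivial. □

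## 5 Lower Bounds

We first construct a pattern of shared paths with large treewidth. We then make copies of its nodes, so that a solution has to choose one copy of each. Finally, we show that these choices cannot be described by a small linear program.

A *signed permutation* declares each $i$ to be forward or reverse. Its *template* has nodes $i^-,i^+$ joined by a *shared edge* for each $i$, and four terminals. Path $P_1$ crosses the shared edges in the order $1,\dots,r$, each from $i^-$ to $i^+$. Path $P_2$ crosses them in the order $\pi$, in the same direction if $i$ is forward and in the opposite direction otherwise.

Each stretch of $P_k$, including the two at its terminals, is a single edge, called a *$k$-link*. The *core* is the template without its terminals. It is connected.

**Lemma 5** *For every $\pi$ with $r\ge2$ there is a signed permutation $\pi^*$ with $\operatorname{dist}(\pi^*)\le\operatorname{dist}(\pi)$ whose template is simple, and whose core has $H_\pi$ as a minor and has treewidth at least $\omega(\pi)-1$.*

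**Proof**
Let $L$ be the line graph of $H_\pi$. We first show that its treewidth is at least $\omega(\pi)-1$; this relation is known (Markov and Shi (2008), Harvey and Wood (2018)).

Take a tree decomposition of $L$. For each vertex $v$ of $H_\pi$, the clique $\delta(v)$ lies in some bag. Attach there a new leaf with bag $\delta(v)$. Duplicate bags to make all degrees at most three, keep the subtree spanning the new leaves, and suppress nodes of degree two. Rooted at the leaf of vertex 0, this is a merge tree. An edge counted in the width of a split belongs to leaf bags in two different branches at that node, so it belongs to the bag of the node. Hence some bag has at least $\omega(\pi)$ elements.

Let $W$ be the permutation $1324$ with 1 and 4 reverse, and 2 and 3 forward. Its inner 1-links are $1^+2^-$, $2^+3^-$, $3^+4^-$. Its inner 2-links are $1^-3^-$, $3^+2^-$, $2^+4^+$. The paths enter and leave at the four *ports* $1^-,1^+,4^+,4^-$. The sets

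$$\{1^-,3^-\},\qquad\{1^+,2^-\},\qquad\{4^+,2^+\},\qquad\{4^-,3^+\}$$

are connected and disjoint, and each contains one port. They are pairwise adjacent, through the four shared edges and the links $2^+3^-$ and $3^+2^-$.

Now take two new forward elements $u,u'$ and the two orders

$$u,\,0,\,1,\dots,r,\,u'\qquad\text{and}\qquad u',\,0,\,\pi(1),\dots,\pi(r),\,u .$$

Replace each of $0,1,\dots,r$ by a copy of $W$, and call the result $\pi^*$. Its template is simple, because each port meets only one link from outside its copy.

The copies of $W$ are joined exactly as the vertices of $H_\pi$ are. The edge from $r$ to $0$ runs through $u'$, and the edge from $\pi(r)$ to $0$ runs through $u$. So $H_\pi$ is a minor of the core. For each edge of $H_\pi$, contract its connection together with the displayed sets at its two ports. This gives $L$ as a minor, and hence the treewidth bound.

Finally, substituting one permutation for a point of another gives distortion at most the larger of the two distortions. To see this, draw both with $\alpha=\beta$, and replace the point by a copy of the second drawing that shrinks to zero. Our $\pi^*$ arises by such substitutions from $\pi$ and from monotone permutations, which have distortion 1. □

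Let $\Gamma=(V,E)$ be the core of a signed permutation $\pi^*$ with a simple template. Form the network $G_n$ by replacing every $v\in V$ with copies $(v,1),\dots,(v,n)$, and every template edge with all arcs between copies of its ends. The terminals are not copied. Each $a\in\{1,\dots,n\}^V$ defines a solution $S(a)$, in which the commodities follow $P_1$ and $P_2$ through the nodes $(v,a_v)$.

**Lemma 6** *Let $t^0,t^1,t^2$ be types. Suppose that $t^0$ has $w>0$, and that the ratios $\alpha=c^1/(w+c^2)$ of $t^2$ and $\beta=c^2/(w+c^1)$ of $t^1$ have positive denominators and satisfy $\alpha\beta>\operatorname{dist}(\pi^*)$. Give type $t^0$ to the copies of shared edges and type $t^k$ to the copies of $k$-links.*

*There are constants $M$ and $\gamma>0$, independent of $n$, with the following property. For any functions $\phi_e:\{1,\dots,n\}^2\to\{0,1\}$, $e\in E$, the types can be scaled so that some $S(a)$ is optimal and, for all $a$,*

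$$\operatorname{cost}S(a)=M+\gamma\sum_{e=uv\in E}\phi_e(a_u,a_v).$$

**Proof**
Choose a drawing in which (2) holds strictly for $i\neq j$, with the given $\alpha$ and $\beta$. Scale a 1-link between $i$ and $j$ so that $w+c^1=|p_i-p_j|$. Scale a 2-link so that $w+c^2=|q_i-q_j|$. Scale the terminal $k$-links so that $w+c^k=1$, and give the shared edges a small scale $\epsilon$.

Define the $k$-length of a template edge to be $w+c^k$ on $k$-links, $c^k$ on the other links, and 0 on shared edges. The paths of a solution project to two walks in the template. The solution pays on link arcs at least the 1-length of the first walk plus the 2-length of the second.

Give $i^-$ and $i^+$ the potential $p_i$. Give $O_1$ and $D_1$ the potentials $p_1-1$ and $p_r+1$, and give $O_2,D_2$ the potentials of their neighbours. The 1-length of a 1-link equals its potential difference. The 1-length of a 2-link is strictly larger than its potential difference.

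Hence there is $\eta>0$ such that an $O_1$–$D_1$ walk that uses a 2-link, or uses a 1-link backwards, is longer than $P_1$ by at least $\eta$. The same holds for commodity 2, using $q$.

All solutions $S(a)$ have the same cost $M$. Choose $\epsilon$ so that their shared arcs cost less than $\eta/2$ in total. A solution with a deviating walk then costs at least $M+\eta/2$.

In any other solution, each commodity uses a copy of each of its links once, and crosses between the copies of $i^-$ and $i^+$ for every $i$. Unless the two commodities use one and the same arc for every $i$, they pay an extra fixed charge $\epsilon w_{t^0}$. So every solution not of the form $S(a)$ costs at least $M+\eta'$, where $\eta'=\min\{\eta/2,\epsilon w_{t^0}\}$.

Take $\gamma<\eta'/|E|$. Increase the scale of the arc between $(u,i)$ and $(v,j)$ so that its cost, as used in the solutions $S(a)$, rises by $\gamma\phi_{uv}(i,j)$. No solution becomes cheaper, and each $S(a)$ still costs less than $M+\eta'$. □

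We choose the functions $\phi_e$ from a parity system. Similar systems were used to relate treewidth to local consistency by Atserias, Bulatov and Dalmau (2007).

Fix $v_0\in V$. Let $Z_v$ be the set of 0-1 labellings of the edges at $v$ whose sum is odd if $v=v_0$ and even otherwise. For $\zeta\in Z=\prod_vZ_v$, put

$$f(\zeta)=\big|\{uv\in E:\ \zeta_u\text{ and }\zeta_v\text{ disagree on }uv\}\big|-1 .$$

A labelling without disagreement would have an even total, so $f\ge0$. The symbol $\mathbb E$ denotes the mean under the uniform distribution.

**Lemma 7** *If $\Gamma$ has treewidth at least $d-1\ge2$, there is a function $\psi$ on $Z$ such that $\mathbb E[\psi f]=-1$, and $\mathbb E[\psi h]\ge0$ for every nonnegative $h$ that depends on fewer than $d$ coordinates.*

**Proof**
By Seymour and Thomas (1993), $\Gamma$ has a haven of order $d$. That is, each $S\subset V$ with $|S|<d$ can be assigned a component $B(S)$ of $\Gamma-S$, so that $B(S')\subseteq B(S)$ whenever $S\subseteq S'$.

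Pick $u\in B(S)$. Label $E$ uniformly at random, subject to the parity conditions at all vertices other than $u$. This is possible because $\Gamma$ is connected. Let $\mu_S$ be the resulting distribution on $\prod_{v\in S}Z_v$.

Flipping the labels along a path in $B(S)$ changes no edge at $S$. So $\mu_S$ does not depend on $u$. It follows that $\mu_S$ is the marginal of $\mu_{S'}$ whenever $S\subseteq S'$.

For each $v$, choose a basis of the functions on $Z_v$ that contains the constant 1. Products of basis functions form a basis of the functions on $Z$. Send a product whose nonconstant factors lie exactly on $S$ to its $\mu_S$-mean if $|S|<d$, and to 0 otherwise. Write the resulting linear functional as $h\mapsto\mathbb E[\psi h]$.

Since the marginals are consistent, this functional equals the $\mu_S$-mean on every function of the coordinates in $S$. In particular it is nonnegative on the stated functions $h$. Under $\mu_{\{u,v\}}$ the edge $uv$ has no disagreement, so the value at $f$ is $-1$. □

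Let $\xi$ assign an element $\xi(v,i)\in Z_v$ to every node $(v,i)$, and write $\xi[a]=(\xi(v,a_v))_{v\in V}$. The next proof follows the entropy method of Chan, Lee, Raghavendra and Steurer (2016). We weight each factor by the inverse of its maximum in order to obtain the exact power of $n$.

**Lemma 8** *Under the hypothesis of Lemma 7, the matrix with entries $f(\xi[a])$, indexed by $\xi$ and $a$, has nonnegative rank $\Omega(n^d)$.*

**Proof**
Suppose
$$f(\xi[a])=\sum_{t=1}^R g_t(\xi)\lambda_t(a)$$
with nonnegative factors, normalised so that $\mathbb E\,g_t=1$. Put $F=\max f$ and $K_t=\max g_t\ge1$. Then

$$\sum_t\lambda_t(a)\le F,\qquad\lambda_t(a)\le F/K_t. \tag{3}$$

Let $g_t^a(\zeta)$ be the mean of $g_t$ over those $\xi$ with $\xi[a]=\zeta$. This is a probability density on $Z$, and

$$f=\sum_t\lambda_t(a)\,g^a_t\qquad\text{for every }a. \tag{4}$$

Fix $\theta>0$, and draw $\xi$ with density $g_t$. For a set $J$ of nodes, let $\Delta(J)$ be the relative entropy of $\xi|_J$ with respect to the uniform distribution. It is nondecreasing in $J$ and lies between 0 and $\ln K_t$.

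Starting from the empty set, add at most $|V|$ nodes at a time for as long as this can raise $\Delta$ by more than $\theta$. The process ends with a set $J_t$ of size at most $|V|\ln K_t/\theta$.

Put $I_a=\{(v,a_v):v\in V\}$. We have $\Delta(J_t\cup I_a)-\Delta(J_t)\le\theta$. This difference is the relative entropy of the law of $\xi|_{J_t\cup I_a}$ with respect to the law obtained by resampling the nodes outside $J_t$ uniformly. Restrict both laws to $I_a$ and apply Pinsker's inequality. We obtain a density $h$ that depends only on the coordinates in $I_a\cap J_t$ and satisfies $\mathbb E|g^a_t-h|\le\sqrt{2\theta}$.

Call $t$ *bad* for $a$ if $|I_a\cap J_t|\ge d$, and put $\Psi=\max|\psi|$. If $t$ is not bad, Lemma 7 gives $\mathbb E[\psi g^a_t]\ge-\Psi\sqrt{2\theta}$. In every case $\mathbb E[\psi g_t^a]\ge-\Psi$. Multiply (4) by $\psi$, take the mean and use (3):

$$1\le\Psi F\Big(\sqrt{2\theta}+\sum_{t\text{ bad for }a}\frac1{K_t}\Big).$$

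Choose $\theta$ with $\Psi F\sqrt{2\theta}=1/2$. For a uniformly random $a$, index $t$ is bad with probability at most $(|J_t|/n)^d$. Averaging over $a$ gives

$$\frac12\le\Psi F\left(\frac{|V|}{\theta n}\right)^d\sum_{t=1}^R\frac{(\ln K_t)^d}{K_t}\le\Psi F\left(\frac{|V|}{\theta n}\right)^d d!\,R .$$

None of $\Psi,F,\theta,|V|$ depends on $n$. □

**Theorem 4** *Let $T$ contain a type with $w>0$. If $1<\rho<\infty$, there are networks with $O(n)$ nodes on which every exact formulation has size $\Omega(n^{\sigma(\rho)})$. If $\rho=\infty$, no polynomial in the number of nodes bounds the size of exact formulations.*

**Proof**
Let $1<\rho<\infty$. Choose $\pi$ with $\operatorname{dist}(\pi)<\rho$ and $\omega(\pi)=\sigma$, and take $\pi^*$ from Lemma 5. Since $\rho$ is the least constant in (1) and is finite, $T$ contains types as required by Lemma 6.

Consider an exact formulation $Q$ for $G_n$, of size $R$. For $z\in Q$, let $u_e(z)=w_ey_e+c^1_ex^1_e+c^2_ex^2_e$, computed with the unscaled type of arc $e$. Define $u(S(a))$ in the same way. Exactness says that $\min_{z\in Q}s\cdot u(z)$ is the optimum for every vector of scales $s\ge0$.

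The polyhedron $u(Q)+\mathbb R^A_+$ contains every $u(S(a))$. Otherwise a separating hyperplane would give scales $s\ge0$ for which $S(a)$ costs less than the optimum. This polyhedron is the projection of a system with $R+m$ inequalities.

Given $\xi$, let $\phi_{uv}(i,j)=1$ exactly when $\xi(u,i)$ and $\xi(v,j)$ disagree on $uv$. With the scales $s$ of Lemma 6,
$$\operatorname{cost}S(a)=M+\gamma+\gamma f(\xi[a]),$$
and the optimum is at least $M+\gamma$. So $s\cdot u\ge M+\gamma$ is valid for the polyhedron, and its slack at $u(S(a))$ is $\gamma f(\xi[a])$.

By Farkas' lemma, this slack is a nonnegative combination of a constant and the slacks of the $R+m$ inequalities, with coefficients that depend only on $\xi$. This is the factorisation argument of Yannakakis (1991). Hence the matrix of Lemma 8 has nonnegative rank at most $R+m+1$. Take $d=\sigma$. Since $m=O(n^2)$ and $\sigma\ge6$, we get $R=\Omega(n^\sigma)$.

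Now let $\rho=\infty$, and let $t^0\in T$ have $w>0$. The vectors $t+\epsilon t^0$, for $t\in T$ and $\epsilon>0$, form a catalogue with infinite spread and positive fixed charges. Lemma 6 therefore applies to this catalogue for every $\pi^*$.

Replace each arc of type $t+\epsilon t^0$ by two arcs in series with cost vectors $t$ and $\epsilon t^0$, scaled together. This gives $T$-instances with $O(n^2)$ nodes and the same solution costs. The argument above, with $u_e$ summed over the two arcs, gives size $\Omega(n^{\omega(\pi)})$. By Theorem 3, $\omega(\pi)$ can be arbitrarily large. □

The same construction limits algorithms of every kind.

**Corollary 1** *Unless the Exponential Time Hypothesis fails, there is no computable function $F$ and no algorithm that solves all rational instances of spread at most $\rho$ and input length $\ell$ in time $F(\rho)\,\ell^{\,o(\sqrt\rho)}$.*

**Proof**
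Grid Tiling is a problem with one variable at each vertex of a $g\times g$ grid and one constraint on each edge. Under the hypothesis it has no $F(g)\ell^{\,o(g)}$ algorithm (Cygan et al. (2015), Chapter 14).

Apply Lemmas 5 and 6 to $\pi_g$, with the types $(1,0,0)$, $(0,1,2g+1)$ and $(0,2g+1,1)$. Their spread is $(2g+1)^2$, and the core has the grid as a minor. Let $\phi_e$ penalise unequal values on edges inside a branch set of the minor, and violations of the tiling constraints on edges that represent grid edges. Set $\phi_e=0$ elsewhere. The optimum is $M$ exactly when a tiling exists. All scales can be taken from a finite set of rationals computed from $g$. □

## 6 Conclusions

The spread limits the order in which two optimal paths can visit their shared paths, and Lemma 6 shows that every order of smaller distortion occurs. This determines the worst case size of exact linear formulations, up to a constant factor, for every catalogue with a positive fixed charge and finite spread above 1. As soon as the spread exceeds 1, forward and reverse shared paths can be nested, and the size jumps from linear to $n^6$. The next jump occurs at $3+2\sqrt2$.

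We have not located the later jumps of $\sigma$, and we do not know whether $\sigma(\rho)/\sqrt\rho$ converges. The proof of Lemma 1 uses both the symmetry of the flow costs and the fact that there are only two commodities. An equally exact classification without these assumptions remains to be found.

## 7 References

Atserias, A., A. Bulatov and V. Dalmau (2007) "On the Power of k-Consistency", *ICALP 2007*, 279-290.

Balakrishnan, A., T.L. Magnanti and R.T. Wong (1989) "A Dual-Ascent Procedure for Large-Scale Uncapacitated Network Design", *Operations Research* 37, 716-740.

Bose, P., J.F. Buss and A. Lubiw (1998) "Pattern Matching for Permutations", *Information Processing Letters* 65, 277-283.

Büsing, C. (2012) "Recoverable Robust Shortest Path Problems", *Networks* 59, 181-189.

Chan, S.O., J.R. Lee, P. Raghavendra and D. Steurer (2016) "Approximate Constraint Satisfaction Requires Large LP Relaxations", *Journal of the ACM* 63, Article 34.

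Chen, L.-H., F. Foucaud, L.-J. Hung, R. Klasing, L. Lorieau and P. Rossmanith (2026) "Polynomial Pathwidth for Graphs Vertex-Coverable by Few Shortest Paths and Algorithms for Quasi-Shortest Path Covers", arXiv:2610.30458.

Cygan, M., F.V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk and S. Saurabh (2015) *Parameterized Algorithms*, Springer.

Erickson, R.E., C.L. Monma and A.F. Veinott (1987) "Send-and-Split Method for Minimum-Concave-Cost Network Flows", *Mathematics of Operations Research* 12, 634-664.

Feldman, J. and M. Ruhl (2006) "The Directed Steiner Network Problem is Tractable for a Constant Number of Terminals", *SIAM Journal on Computing* 36, 543-561.

Feldmann, A.E. and D. Marx (2017) "The Complexity Landscape of Fixed-Parameter Directed Steiner Network Problems", arXiv:1707.06808.

Harvey, D.J. and D.R. Wood (2018) "The Treewidth of Line Graphs", *Journal of Combinatorial Theory* B 132, 157-179.

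Kenyon, C., Y. Rabani and A. Sinclair (2009) "Low Distortion Maps Between Point Sets", *SIAM Journal on Computing* 39, 1617-1636.

Knuth, D.E. (1977) "A Generalization of Dijkstra's Algorithm", *Information Processing Letters* 6, 1-5.

Markov, I.L. and Y. Shi (2008) "Simulating Quantum Computation by Contracting Tensor Networks", *SIAM Journal on Computing* 38, 963-981.

Martin, R.K., R.L. Rardin and B.A. Campbell (1990) "Polyhedral Characterization of Discrete Dynamic Programming", *Operations Research* 38, 127-138.

Sastry, T. (1997) "Two Commodity Network Design: The Convex Hull", Working Paper 1411, Indian Institute of Management, Ahmedabad.

Sastry, T. (2000) "A Characterization of the Two-Commodity Network Design Problem", *Networks* 36, 9-16.

Seymour, P.D. and R. Thomas (1993) "Graph Searching and a Min-Max Theorem for Tree-Width", *Journal of Combinatorial Theory* B 58, 22-33.

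Yannakakis, M. (1991) "Expressing Combinatorial Optimization Problems by Linear Programs", *Journal of Computer and System Sciences* 43, 441-466.
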